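\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\ve{\varepsilon}
\def\R{\mathbb{R}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{The discrepancy principle for linear DSM characterizes
Hilbert space among separable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an equation $Ay=f$, where $A:X\to Y$ is a bounded injective linear
operator between real Banach spaces, its range is not closed, and only
$f_\delta$ with $\|f_\delta-f\|\le\delta$ is known. A linear method
$u_\delta(t)=R(t)f_\delta$, for instance a linear dynamical systems method
(DSM), is stopped at a root of
\[
 \|Au_\delta(t)-f_\delta\|=\ell(\delta).
\]
Morozov's level is $\ell(\delta)=c\delta$. We say that the discrepancy
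principle holds if, for every $y\ne0$, roots exist for small $\delta$ and all
of them give convergence to $y$. We describe the operators for which it
holds for some linear method at a level $c\delta^\gamma$, and prove two main
results.

A separable infinite-dimensional $X$ is isomorphic to a Hilbert space if and
only if every such equation with $Y=X$ has a linear DSM for which the
principle holds at Morozov's level, with some $c$. For any other such $X$
and any level, there is a compact $A$ for which all linear methods fail.

For the backward heat equation on a bounded open subset of $\R^d$, $d\ge2$,
with Dirichlet conditions, $X=L^p$, $1<p<\infty$, $p\ne2$, and $Y=L^q$, the
principle holds for some linear method if and only if
$\ell(\delta)\ge\delta^\gamma$ near zero for some $\gamma<1$. So Morozov's
level is impossible there.

Both obstructions extend to nonlinear reconstructions that fit the data
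within $O(\ell(\delta))$ and are Lipschitz in $y$ and $(f_\delta-f)/\delta$,
uniformly in $\delta$.
\end{abstract}

\section{Introduction.}\label{S:1}

Let $X$ and $Y$ be real Banach spaces, and let $A:X\to Y$ be a bounded
injective linear operator whose range is not closed. Suppose that
\be\label{e1} Au=f \ee
has a solution $y$. The task is to approximate $y$ from data $f_\delta$ with
$\|f_\delta-f\|\le\delta$. In a Hilbert space, Ramm \cite{R} does this by a
dynamical systems method (DSM) of the form
\be\label{e2}
 \dot u_\delta(t)=-u_\delta(t)+W(t)f_\delta,\qquad u_\delta(0)=0,
\ee
with $W(t)=(A^*A+a(t)I)^{-1}A^*$. He stops it by a discrepancy principle and
needs no smoothness assumption on $y$. He poses \eqref{e1} in a Banach space
as well, but his arguments rest on the spectral theorem. We determine when a
result of this kind is possible if one is free to choose any linear method.

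A \emph{linear method} is a norm-continuous family of bounded linear
operators $R(t):Y\to X$, $t\ge0$, such that
\be\label{e3}
 R(0)=0,\qquad \lim_{t\to\infty}R(t)Ay=y\quad\text{for all }y\in X.
\ee
Put $u_\delta(t):=R(t)f_\delta$ and $N(t):=I-AR(t)$. A \emph{linear DSM} is
problem \eqref{e2} with a norm-continuous $W$ such that $W(t)Ay\to y$ for all
$y$. It is a linear method, with $R(t)=\int_0^te^{s-t}W(s)\,ds$.

A \emph{level} is a continuous strictly increasing function $\ell$ on $[0,1]$
with $\ell(0)=0$ and $\ell(\delta)\ge\delta$. Morozov's level \cite{M} is
$c\delta$. The more cautious levels $c\delta^\gamma$, $0<\gamma<1$, are used
for monotone equations in \cite{HR}. The stopping time is a root $t$ of
\be\label{e4} \|Au_\delta(t)-f_\delta\|=\ell(\delta). \ee
We say that \emph{the discrepancy principle holds at level $\ell$} if for
every $y\ne0$ and $\ve>0$ there is $\delta_1>0$ with the following property:
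whenever $0<\delta\le\delta_1$ and $\|f_\delta-Ay\|\le\delta$, equation
\eqref{e4} has a root, and every root satisfies $\|u_\delta(t)-y\|\le\ve$.
In the classical Hilbert space examples the root is unique. In Banach spaces
it is customary to allow any root, see \cite[Algorithm 9]{P2}.

Sufficient conditions for convergence are known for spectral methods in
Hilbert spaces \cite{V}, and in Banach spaces for operators of positive type
or sectorial operators \cite{P1}, \cite{P2} and for projection methods
\cite{HKKR}. The existence of linear methods, without regard to the stopping
rule, is studied in \cite{VP}. We know of no earlier result that decides for
which equations, or in which spaces, some linear method can be stopped by
\eqref{e4}.

Our starting point is that convergence by itself forces a quantitative
relation between the amplification of noise and the residual.

\begin{theorem}\label{T:1}
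For a linear method and a level $\ell$, put
\[
 \kappa:=\limsup_{t\to\infty}\|N(t)\|,\qquad
 \kappa_\ell:=\liminf_{\delta\to0}\ell(\delta)/\delta .
\]
If the discrepancy principle holds at level $\ell$, then $\kappa<\infty$,
$\kappa\le\kappa_\ell$, and
\be\label{e5}
 \lim_{t\to\infty}\|R(t)\|\,\ell^{-1}\big(\|N(t)Ay\|\big)=0
 \quad\text{for all }y\in X.
\ee
Conversely, \eqref{e5} and $\kappa<\kappa_\ell$ imply that it holds.
\end{theorem}

This leads to a condition on $A$ alone: there are a constant $C$ and, for all
small $\delta$, linear operators $R_\delta:Y\to X$ such that
\be\label{e6}
 \delta\|R_\delta\|\le C,\quad \|R_\delta A\|\le C,\quad
 \|AR_\delta\|\le C,\quad \|A-AR_\delta A\|\le C\ell(\delta).
\ee
For $\ell(\delta)=\delta$ this says that the couple $(X,Y)$, with $X$
embedded in $Y$ by $A$, is quasi-linearizable in the sense of Peetre, see
\cite[Section 1.8.4]{T}.

\begin{theorem}\label{T:2}
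For $0<\gamma\le1$ the following are equivalent.
\begin{itemize}
\item[(a)] For some linear method and some $c\ge1$, the discrepancy principle
holds at level $c\delta^\gamma$.
\item[(b)] A linear method for $A$ exists, and \eqref{e6} holds with
$\ell(\delta)=\delta^\gamma$.
\item[(c)] For some linear DSM and some $c\ge1$, the principle holds at every
level with $\ell(\delta)\ge c\delta^\gamma$ near zero.
\end{itemize}
\end{theorem}

Our negative results also cover a class of nonlinear methods. Maps
$\Phi_\delta:Y\to X$, given for all small $\delta$, form a \emph{Lipschitz
scheme at level $\ell$} if there is a $K$, independent of $\delta$, such that
\begin{align}
 \|A\Phi_\delta(Ay+e)-(Ay+e)\|&\le K\ell(\delta),\label{e7}\\
 \|\Phi_\delta(Ay+e)-\Phi_\delta(Ay'+e')\|
 &\le K\big(\|y-y'\|+\|e-e'\|/\delta\big)\label{e8}
\end{align}
for $\|y\|,\|y'\|\le1$ and $\|e\|,\|e'\|\le\delta$. Convergence is not
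required. Operators satisfying \eqref{e6} form such a scheme. An example in
Hilbert spaces is Tikhonov's $(A^*A+\delta^2I)^{-1}A^*$, with
$\ell(\delta)=\delta$.

The next two theorems are our main results.

\begin{theorem}\label{T:3}
Let $X$ be separable and infinite-dimensional.
\begin{itemize}
\item[(i)] If $X$ is isomorphic to a Hilbert space, then every bounded
injective $A:X\to X$ with nonclosed range has a linear DSM for which the
discrepancy principle holds at level $c\delta$, for some $c$.
\item[(ii)] Otherwise, for every level $\ell$ and every infinite-dimensional
$Y$, in particular $Y=X$, there is a compact injective $A:X\to Y$ with no
Lipschitz scheme at level $\ell$. For this $A$ the principle at level $\ell$
fails for every linear method.
\end{itemize}
\end{theorem}

The operators in (ii) are constructed for the purpose, but Morozov's level
already fails for the backward heat equation. Let $\Omega\subset\R^d$ be
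nonempty, bounded and open, and let $L=-\Delta$ in $\Omega$ with Dirichlet
conditions.

\begin{theorem}\label{T:4}
Let $d\ge2$, $1<p<\infty$, $p\ne2$, $1\le q\le\infty$, and
$A=e^{-L}:L^p(\Omega)\to L^q(\Omega)$. For a level $\ell$ the following are
equivalent.
\begin{itemize}
\item[(a)] The discrepancy principle holds at level $\ell$ for some linear DSM.
\item[(b)] It holds at level $\ell$ for some linear method.
\item[(c)] There is a Lipschitz scheme at level $\ell$.
\item[(d)] For some $\gamma\in(0,1)$ one has $\ell(\delta)\ge\delta^\gamma$
for all small $\delta$.
\end{itemize}
\end{theorem}

Thus neither $c\delta$ nor $\delta$ times a power of $\log(1/\delta)$ can be
used, even with noise in $L^2$. The cause is Fefferman's theorem on the ball
multiplier \cite{F}. The assumption $d\ge2$ is needed, see Remark~\ref{R:4}.

\begin{remark}\label{R:1}
What fails is the combination of linearity, or of \eqref{e8}, with a close fit
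to the data. Let $X=L^p(\Omega)$, $1<p<\infty$. Then every injective $A$ has a
linear method, cf.\ \cite{VP}: the range of $A^*$ is dense, so the projections
of a Schauder basis can be approximated in norm by operators $P_nA$, and one
interpolates the $P_n$ linearly. Also, the element of least norm in
$\{u:\|Au-f_\delta\|\le c\delta\}$ converges to $y$, by uniform convexity.
Theorems \ref{T:3} and \ref{T:4} show that this nonlinear method, and every
other one that fits the data as closely, violates \eqref{e8} for the
operators in question.
\end{remark}

\begin{remark}\label{R:2}
Suppose that the discrepancy decreases and the norm of the approximation
increases, up to a constant factor:
\be\label{e9}
 \|N(t)g\|\le M\|N(s)g\|,\quad \|R(s)g\|\le M\|R(t)g\|,
 \qquad s\le t,\ g\in Y.
\ee
For such methods the negative results do not depend on the words ``every
root''. By Lemma~\ref{L:1}, they exclude any convergent stopping rule whose
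discrepancy is at most $\ell(\delta)$. For linear methods that violate
\eqref{e9} and have several roots, we make no claim about a specially
selected root.
\end{remark}

Section~\ref{S:2} contains the proofs. It ends with Theorem~\ref{T:5}, which
gives the exact admissible exponents $\gamma$ for periodic numerical
differentiation.

\section{Proofs.}\label{S:2}

Below, $C$ denotes various constants independent of $\delta$, $t$, $k$, $n$
and $\lambda$. For a linear method put $G(t):=\|R(t)\|$. By \eqref{e3} and the
uniform boundedness principle,
\be\label{e10}
 B:=\sup_{t\ge0}\|R(t)A\|<\infty,\qquad N(t)Ay\to0,\qquad G(t)\to\infty
\ee
as $t\to\infty$. The last relation holds because
$\liminf G(t)\ge\|x\|/\|Ax\|$ for every $x\ne0$, and $A^{-1}$ is unbounded.

\begin{proof}[Proof of Theorem~\ref{T:1}]
Assume that the principle holds. Fix $y\ne0$ and take $\delta_1$ for
$\ve=1/2$. We show that $\kappa\le\ell(\delta)/\delta$ for every
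$\delta\in(0,\delta_1]$. This gives both assertions about $\kappa$.

If the inequality fails for some $\delta$, there are $\eta>0$, $t_k\to\infty$
and $e_k\in Y$ such that
\[
 \|e_k\|\le\delta-\eta,\qquad \|N(t_k)e_k\|\ge\ell(\delta)+\eta .
\]
Choose $x$ with $\|x\|=1$ and $\|Ax\|\le\eta$. For $0\le s\le1$ the data
$A(y\pm x)+se_k$ lie within $\delta$ of $Ay$. For large $k$ their discrepancy
at time $t_k$ is less than $\ell(\delta)$ at $s=0$ and greater than
$\ell(\delta)$ at $s=1$, by \eqref{e10}. So $t_k$ is a root of \eqref{e4} for
some $s=s_k^\pm\in(0,1)$. The corresponding errors
\[
 v_k^\pm:=R(t_k)\big(A(y\pm x)+s_k^\pm e_k\big)-y
 =\pm x+s_k^\pm R(t_k)e_k+o(1)
\]
have norm at most $1/2$. This is impossible, since
\[
 \frac{s_k^-v_k^+-s_k^+v_k^-}{s_k^++s_k^-}=x+o(1).
\]

To prove \eqref{e5}, fix $y\ne0$ and $\ve>0$. For large $t$ put
$\sigma:=4\ve/G(t)$, and choose $e$ with $\|e\|=\sigma$ and
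$\|R(t)e\|\ge2\ve$. Changing the sign of $e$ if necessary, we have
$\|N(t)(Ay+e)\|\ge\|N(t)Ay\|$. Define
\[
 \delta:=\ell^{-1}\big(\|N(t)(Ay+e)\|\big).
\]
Since $\kappa<\infty$, this $\delta$ tends to zero as $t\to\infty$. If
$\delta\ge\sigma$, then $Ay+e$ are admissible data with noise bound $\delta$,
and $t$ is a root of \eqref{e4}. But the error at time $t$ is at least
$2\ve-o(1)$. Hence $\delta<\sigma$ for all large $t$, and so
$G(t)\,\ell^{-1}(\|N(t)Ay\|)\le4\ve$. This is \eqref{e5}.

The converse follows the usual pattern, cf.\ \cite{V}, \cite{P1},
\cite{HKKR}. Choose $\kappa'>\kappa$ and $\theta\in(0,1)$ with
$\kappa'\delta\le(1-\theta)\ell(\delta)$ for small $\delta$. For such
$\delta$, decreased if necessary, the discrepancy equals
$\|f_\delta\|>\ell(\delta)$ at $t=0$, and its upper limit at infinity is at
most $\kappa\delta<\ell(\delta)$. So a root exists.

Let $t_k$ be roots for data $f_k$ with noise bounds $\delta_k\to0$. It is
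enough to prove $R(t_k)f_k\to y$ when $t_k$ has a limit $t_*\le\infty$. If
$t_*<\infty$, then $N(t_*)Ay=0$. Injectivity gives $R(t_*)Ay=y$, and the claim
follows by continuity. If $t_*=\infty$, then
$\|N(t_k)Ay\|\ge\theta\ell(\delta_k)$ for large $k$. Now \eqref{e5}, applied
to $y/\theta$, gives $G(t_k)\delta_k\to0$. Therefore
\[
 \|R(t_k)f_k-y\|\le\|R(t_k)Ay-y\|+G(t_k)\delta_k\to0. \qedhere
\]
\end{proof}

\begin{lemma}\label{L:1}
Suppose that a linear method has one of the following properties.
\begin{itemize}
\item[(i)] The discrepancy principle holds at level $\ell$.
\item[(ii)] Condition \eqref{e9} holds, and for every unit vector $y$, all
sufficiently small $\delta$ and all $f_\delta$ with
$\|f_\delta-Ay\|\le\delta$, there is a time $\tau$ with
$\|N(\tau)f_\delta\|\le\ell(\delta)$ and $\|R(\tau)f_\delta\|\le2$.
\end{itemize}
Then \eqref{e6} holds, and $A$ has a Lipschitz scheme at level $\ell$.
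\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:1}]
We claim that there are constants $K_0$ and $M$ such that, for every unit
vector $y$,
\be\label{e11}
 \|N(t)Ay\|\le M\,\ell\big(K_0/G(t)\big)\quad\text{for }t\ge t(y).
\ee
In case (i) this follows from \eqref{e5}, with $K_0=M=1$.

In case (ii) put $K_0:=2(2M+B+1)$ and $\delta:=K_0/G(t)$, with $t$ large.
Choose $e$ with $\|e\|=\delta$ and $\|R(t)e\|\ge K_0/2$, and choose its sign
so that $f_\delta:=Ay+e$ satisfies $\|N(t)f_\delta\|\ge\|N(t)Ay\|$. Then
$\|R(t)f_\delta\|>2M$, so the second inequality in \eqref{e9} forces
$\tau<t$. The first one then gives \eqref{e11}.

In both cases $\sup_t\|N(t)\|<\infty$, by Theorem~\ref{T:1} or by \eqref{e9}
with $s=0$. Take $t_0$ such that $G\ge K_0$ on $[t_0,\infty)$. The operators
$N(t)A/\ell(K_0/G(t))$, $t\ge t_0$, are pointwise bounded by \eqref{e11} and
continuity. Hence they are uniformly bounded. For each small $\delta$ there is
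a $t\ge t_0$ with $G(t)=K_0/\delta$, and $R_\delta:=R(t)$ satisfies
\eqref{e6}. Finally, \eqref{e6} and $\ell(\delta)\ge\delta$ give \eqref{e7}
and \eqref{e8} for $\Phi_\delta=R_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:2}]
Clearly (c) implies (a), and (a) implies (b) by Lemma~\ref{L:1}. Assume (b).
Put $\delta_n:=e^{-n/2}$ and $R_n:=R_{\delta_n}$ for large $n$. There are
bounded operators $P_n:Y\to X$ with $P_nA\to I$ strongly. By repeating terms
of this sequence we may assume $\|P_n\|\le\delta_n^{-\gamma}$ for large $n$.
Define
\[
 W_n:=R_n+(I-R_nA)P_n
\]
for large $n$, and $W_n:=0$ for the remaining $n\ge0$. Then
\[
 AW_n=AR_n+(A-AR_nA)P_n,\qquad I-W_nA=(I-R_nA)(I-P_nA).
\]
Let $W(t)$ be the piecewise linear function with $W(n)=W_n$. By \eqref{e6},
for every $y$,
\be\label{e12}
\begin{gathered}
 \|W(t)\|\le Ce^{t/2},\qquad \|AW(t)\|\le C,\qquad W(t)Ay\to y,\\
 \|A(y-W(t)Ay)\|=o(e^{-\gamma t/2}).
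\end{gathered}
\ee
For the DSM \eqref{e2} we have
\[
 y-R(t)Ay=e^{-t}y+\int_0^te^{s-t}\big(y-W(s)Ay\big)\,ds .
\]
Since $\gamma/2<1$, it follows from \eqref{e12} that $G(t)\le Ce^{t/2}$,
$\kappa<\infty$ and $\|N(t)Ay\|=o(e^{-\gamma t/2})$. So \eqref{e5} holds for
every level with $\ell(\delta)\ge\delta^\gamma$ near zero.
Theorem~\ref{T:1} gives (c) with any $c>\max(\kappa,1)$.
\end{proof}

For a closed subspace $E$ of finite codimension in a Banach space $Z$, let
$\pi(E,Z)$ be the infimum of the norms of the projections of $Z$ onto $E$.

We use the theorem of Lindenstrauss and Tzafriri in the following form
(\cite{LT}, see also \cite[Section 12.4]{AK}): if all finite-dimensional
subspaces of a Banach space are ranges of projections with uniformly bounded
norms, then the space is isomorphic to a Hilbert space. In the theory of
ill-posed problems this theorem is familiar from the study of uncomplemented
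null spaces, see \cite{FH}. Our operators are injective, and the badly
complemented subspaces will act as approximate null spaces.

If $P$ projects $Z$ onto $E$, then $(I-P)^*$ projects $Z^*$ onto $E^\perp$.
Every finite-dimensional subspace of $Z^*$ has the form $E^\perp$. Applying
the theorem to $Z^*$, we get
\be\label{e13}
 \sup_E\pi(E,Z)=\infty\quad\text{if $Z$ is not isomorphic to a Hilbert space.}
\ee

The next lemma is an approximate version of the passage from a Lipschitz
right inverse of a quotient map to a linear one. The device of averaging
derivatives is that of \cite{GK} and \cite[Chapter 7]{BL}.

\begin{lemma}\label{L:2}
Let $E\ne X$ be a closed subspace of finite codimension, $Q:X\to X/E$ the
quotient map, and $K\ge1$. There is $\eta\in(0,1)$ with the following
property. If a $K$-Lipschitz map $\Psi$ from the unit ball of $X$ to $X$
satisfies
\be\label{e14}
\begin{aligned}
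 \|Q(\Psi(x)-x)\|&\le\eta &&\text{for all }x,\\
 \|\Psi(x)-\Psi(x')\|&\le\eta\|x-x'\| &&\text{whenever }x-x'\in E,
\end{aligned}
\ee
then $\pi(E,X)\le6K+1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:2}]
Let $F$ be a complement of $E$, and let $\varphi$ be a smooth probability
density on $F$ supported in $\{\|x\|\le1/2\}$. Since $\dim F<\infty$, there is
a $\Lambda$ such that
\[
 \|h\|\le\Lambda\|Qh\|,\qquad
 \int_F|\partial_h\varphi|\,dx\le\Lambda\|Qh\|,\qquad h\in F.
\]
Put $\eta:=1/(2\Lambda+2)$. Define a linear map $S:F\to X$ by
\[
 Sh:=-\int_F\Psi(x)\,\partial_h\varphi(x)\,dx
 =\lim_{s\to0+}\int_F\frac{\Psi(x+sh)-\Psi(x)}{s}\,\varphi(x)\,dx .
\]
Given $h\in F$, choose $h'\in X$ with $Qh'=Qh$ and $\|h'\|\le2\|Qh\|$. For
$\|x\|\le1/2$ and small $s$, comparison with $\Psi(x+sh')$ gives
\[
 \|\Psi(x+sh)-\Psi(x)\|\le s\eta\|h-h'\|+sK\|h'\|\le3Ks\|Qh\|.
\]
Hence $\|Sh\|\le3K\|Qh\|$. Since $h=-\int_Fx\,\partial_h\varphi(x)\,dx$, we
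also have
\[
 \|Q(Sh-h)\|\le\eta\Lambda\|Qh\|\le\tfrac12\|Qh\|.
\]
So $U:=S(Q|_F)^{-1}:X/E\to X$ satisfies $\|U\|\le3K$ and $\|QU-I\|\le1/2$.
The operator $I-U(QU)^{-1}Q$ is a projection onto $E$ of norm at most $6K+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:3}]
(i) Take adjoints with respect to an equivalent Hilbert norm, and put
$R_\delta:=(A^*A+\delta^2I)^{-1}A^*$. By the spectral theorem,
$R_\delta A\to I$ strongly and \eqref{e6} holds with $\ell(\delta)=\delta$.
Both facts survive the return to the original norm. Apply Theorem~\ref{T:2}.

(ii) Let $x_1^*,x_2^*,\dots\in X^*$ separate the points of $X$, and put
$E_0:=X$. Given $E_{n-1}$ of finite codimension, the space
$Z:=E_{n-1}\cap\ker x_n^*$ has finite codimension, so it is not isomorphic to
a Hilbert space. By \eqref{e13} it has a closed subspace $E_n$ of finite
codimension with $\pi(E_n,Z)>6n+1$. A projection of $X$ onto $E_n$ restricts
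to $Z$. We obtain a strictly decreasing sequence with
\be\label{e15}
 \pi(E_n,X)>6n+1,\qquad \bigcap_nE_n=\{0\}.
\ee
Let $Q_n$ be the quotient map for $E_n$, and let $\eta_n$ be given by
Lemma~\ref{L:2} for $E=E_n$ and $K=n$.

Choose $0=m_0<m_1<\dots$ and $\phi_j\in X^*$ such that
$E_n=\bigcap_{j\le m_n}\ker\phi_j$ and
$\sum_{m_{n-1}<j\le m_n}\|\phi_j\|\le1$. Let $(z_j)$ be a normalized basic
sequence in $Y$. Put
\[
 A_nx:=\sum_{k=1}^n\ve_k\sum_{m_{k-1}<j\le m_k}\phi_j(x)z_j ,
\]
where $\ve_1=1$ and the other $\ve_k>0$ are chosen inductively as follows.
The kernel of $A_n$ is $E_n$, so $\|A_nx\|\ge\mu_n\|Q_nx\|$ for some
$\mu_n>0$. Choose first $\delta_n\in(0,1/n)$, and then
$\ve_{n+1}\le\ve_n/2$, so that
\be\label{e16}
 4n\,\ell(\delta_n)\le\mu_n\eta_n,\qquad
 4(n+1)\ve_{n+1}\le\eta_n\min(\mu_n,\delta_n).
\ee
The operators $A_n$ converge in norm to a compact $A$, and
$\|A-A_n\|\le2\ve_{n+1}$. If $Ax=0$, then all $\phi_j(x)$ vanish, because
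$(z_j)$ is basic. So $A$ is injective by \eqref{e15}. Being compact, it has
nonclosed range.

Suppose that $\Phi_\delta$ is a Lipschitz scheme for $A$ at level $\ell$. Take
$n\ge K$ so large that $\Phi_{\delta_n}$ is defined, and put
\[
 \Psi(x):=\Phi_{\delta_n}(Ax)-\Phi_{\delta_n}(0),\qquad\|x\|\le1 .
\]
By \eqref{e8}, $\Psi$ is $n$-Lipschitz and $\|\Psi(x)-x\|\le n+1$. By
\eqref{e7}, $\|A(\Psi(x)-x)\|\le2n\ell(\delta_n)$. Thus \eqref{e16} gives
\[
 \mu_n\|Q_n(\Psi(x)-x)\|\le2n\ell(\delta_n)+2\ve_{n+1}(n+1)\le\mu_n\eta_n .
\]
If $x,x'$ lie in the unit ball and $x-x'\in E_n$, then
$e:=A(x-x')=(A-A_n)(x-x')$ satisfies
$\|e\|\le2\ve_{n+1}\|x-x'\|\le\delta_n$. Since $Ax=Ax'+e$, we get from
\eqref{e8} and \eqref{e16}
\[
 \|\Psi(x)-\Psi(x')\|\le n\|e\|/\delta_n\le\eta_n\|x-x'\| .
\]
So \eqref{e14} holds, and Lemma~\ref{L:2} contradicts \eqref{e15}. Hence no
Lipschitz scheme exists. The assertion about linear methods follows from
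Lemma~\ref{L:1}.
\end{proof}

We turn to the heat equation. The Dirichlet heat kernel is dominated by the
Gaussian one, so $e^{-L/\lambda}$ has norm at most $C\lambda^{d/4}$ from $L^1$
to $L^2$ and from $L^2$ to $L^\infty$. Write
$\psi(L)=e^{-L/\lambda}\,[e^{2L/\lambda}\psi(L)]\,e^{-L/\lambda}$. Since
$\Omega$ is bounded, we obtain, for every Borel function $\psi$,
\be\label{e17}
 \|\psi(L)\|_{L^{r_1}\to L^{r_2}}
 \le C\lambda^{d/2}\sup_{s\ge0}e^{2s/\lambda}|\psi(s)|,
 \qquad 1\le r_1,r_2\le\infty .
\ee
We also use the following theorem \cite{IMT}: for
$\chi\in C_c^\infty(\R)$,
\be\label{e18}
 \sup_{\lambda>0}\|\chi(L/\lambda)\|_{L^r\to L^r}<\infty,
 \qquad1\le r\le\infty .
\ee

The operator $A=e^{-L}:L^p\to L^q$ is compact, since it factors through the
compact operator $e^{-L/2}$ on $L^2$. It is also injective. Indeed, if
$e^{-L}y=0$, then for $0<s<1$ the function $e^{-sL}y\in L^2$ is annihilated by
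$e^{-(1-s)L}$. So it vanishes, and letting $s\to0$ gives $y=0$.

We shall magnify $\Omega$ about an interior point, as in the transplantation
of spectral multipliers \cite{KST}. Assume $0\in\Omega$, let
$\lambda_k\to\infty$, and put $\Omega_k:=\lambda_k^{1/2}\Omega$. Define a
contraction $J_k:L^p(\R^d)\to L^p(\Omega)$ by
\[
 (J_kg)(x):=\lambda_k^{d/(2p)}g(\lambda_k^{1/2}x),\qquad x\in\Omega .
\]
Let $I_k:L^p(\Omega)\to L^p(\R^d)$ be the inverse dilation followed by
extension by zero. It is an isometry, and $J_kI_k=I$.

\begin{lemma}\label{L:3}
For real $\chi\in C_c^\infty(\R)$ the operators
$T_k:=I_k\chi(L/\lambda_k)J_k$ have symmetric kernels and converge strongly to
$\chi(-\Delta)$ in $L^r(\R^d)$ for every $r\in(1,\infty)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:3}]
Let $L_k$ be the Dirichlet Laplacian of $\Omega_k$, extended by the zero
operator on $L^2(\R^d\setminus\Omega_k)$. By scaling,
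$T_k=\chi(L_k)1_{\Omega_k}$, which is symmetric. If $v\in C_c^\infty(\R^d)$,
then $L_kv=-\Delta v$ for large $k$, so
$(L_k\pm i)^{-1}(-\Delta\pm i)v=v$. The functions $(-\Delta\pm i)v$ are dense
in $L^2$. Hence $L_k\to-\Delta$ in the strong resolvent sense, and
$T_k\to\chi(-\Delta)$ strongly in $L^2$ by \cite[Theorem VIII.20]{RS}.

By \eqref{e18} the $T_k$ are uniformly bounded in every $L^r$,
$1\le r\le\infty$. H\"older's inequality now gives convergence in $L^r$,
$1<r<\infty$, on the dense set $L^1\cap L^\infty$, and hence everywhere.
\end{proof}

\begin{lemma}\label{L:4}
Let $d\ge2$, $1<p<\infty$, $p\ne2$. No bounded linear operator $V$ on
$L^p(\R^d)$ satisfies
\be\label{e19}
\begin{aligned}
 \chi(-\Delta)V&=\chi(-\Delta)&&\text{for all real }\chi\in C_c^\infty((-1,1)),\\
 V\chi(-\Delta)&=0&&\text{for all real }\chi\in C_c^\infty((1,\infty)).
\end{aligned}
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:4}]
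We average over translations, following an idea of Rudin \cite{Ru}. Suppose
that $V$ exists. The operators of norm at most $\|V\|$ satisfying \eqref{e19}
form a nonempty convex set. Since $L^p$ is reflexive, this set is compact in
the weak operator topology. It is invariant under conjugation by translations.
By the Markov--Kakutani theorem it contains an operator that commutes with
translations.

The complexification of this operator is a Fourier multiplier with a symbol
$m\in L^\infty$, see \cite{H}. By \eqref{e19}, $m=1$ almost everywhere in the
unit ball and $m=0$ almost everywhere outside it. Fefferman's theorem
\cite{F} says that this function is not a multiplier of $L^p(\R^d)$ when
$d\ge2$ and $p\ne2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:4}]
Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{L:1}.

Assume (d), and choose $\gamma<\gamma'<b_1<b_2<1$. Take a real
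$\chi\in C_c^\infty((-1,b_2))$ equal to $1$ on $[0,b_1]$, and put
\[
 \lambda:=\log(1/\delta),\qquad R_\delta:=e^L\chi(L/\lambda).
\]
By \eqref{e17}, for $\lambda\ge2$,
\[
 \|R_\delta\|\le C\lambda^{d/2}e^{b_2\lambda}\le C/\delta,\qquad
 \|A-AR_\delta A\|\le C\lambda^{d/2}e^{-b_1\lambda}\le C\delta^{\gamma'} .
\]
Both $R_\delta A$ and $AR_\delta$ equal $\chi(L/\lambda)$ and are uniformly
bounded by \eqref{e18}. Moreover, $\chi(L/\lambda)\to I$ strongly in $L^2$,
and hence in $L^p$, by \eqref{e18} and H\"older's inequality. So
Theorem~\ref{T:2} applies with the exponent $\gamma'$. For any $c$ we have
$\ell(\delta)\ge c\delta^{\gamma'}$ near zero, and (a) follows.

It remains to show that (c) implies (d). Suppose that (c) holds and (d) fails.
Then there are $\delta_k\to0$ such that
\be\label{e20}
 \ell(\delta_k)\le e^{-(1-1/k)\lambda_k},\qquad\lambda_k:=\log(1/\delta_k).
\ee
For $g$ in the open unit ball $\mathcal B$ of $L^p(\R^d)$ put
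\[
 \Psi_k(g):=I_k\big[\Phi_{\delta_k}(AJ_kg)-\Phi_{\delta_k}(0)\big].
\]
These maps are $K$-Lipschitz and vanish at $0$. Let $\Psi(g)$ be the weak
limit of $\Psi_k(g)$ along a fixed free ultrafilter. Then
$\Psi:\mathcal B\to L^p(\R^d)$ is $K$-Lipschitz. We show that $\Psi$
reproduces the frequencies inside the unit sphere and does not depend on those
outside it.

First let $\chi$ be supported in $(-1,b]$, where $0<b<1$. Put
$x_k:=J_k(\Psi_k(g)-g)$. By \eqref{e7}, $\|Ax_k\|_q\le2K\ell(\delta_k)$.
Therefore \eqref{e17} and \eqref{e20} give
\[
 \|T_k(\Psi_k(g)-g)\|_p=\|e^L\chi(L/\lambda_k)\,Ax_k\|_p
 \le C\lambda_k^{d/2}e^{b\lambda_k}\ell(\delta_k)\to0 .
\]
So $\langle\Psi_k(g)-g,T_kh\rangle\to0$ for every $h\in L^{p'}(\R^d)$. By
Lemma~\ref{L:3}, $T_kh\to\chi(-\Delta)h$ in the norm of $L^{p'}$. Passing to
the limit along the ultrafilter, we obtain
\be\label{e21}
 \chi(-\Delta)\Psi(g)=\chi(-\Delta)g,\qquad g\in\mathcal B .
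\ee

Now let $\chi$ be compactly supported in $[b,\infty)$, where $b>1$. Let
$h\in L^p(\R^d)$, and suppose that $g$ and $g+\chi(-\Delta)h$ lie in
$\mathcal B$. By Lemma~\ref{L:3}, $g+T_kh\in\mathcal B$ for large $k$. The
element
\[
 e_k:=AJ_kT_kh=e^{-L}\chi(L/\lambda_k)J_kh
\]
satisfies $\|e_k\|_q\le C\lambda_k^{d/2}e^{-b\lambda_k}=o(\delta_k)$, by
\eqref{e17}. We may thus regard it as noise in \eqref{e8}, and get
\[
 \|\Psi_k(g+T_kh)-\Psi_k(g)\|_p\le K\|e_k\|_q/\delta_k\to0 .
\]
Since the $\Psi_k$ are $K$-Lipschitz and $T_kh\to\chi(-\Delta)h$, it follows
that
\be\label{e22}
 \Psi\big(g+\chi(-\Delta)h\big)=\Psi(g).
\ee

A Lipschitz map from a nonempty open subset of a separable Banach space into a
reflexive space has a bounded linear G\^ateaux derivative at some point
\cite[Theorem 6.42]{BL}. Let $V$ be such a derivative of $\Psi$.
Differentiating \eqref{e21} and \eqref{e22} gives \eqref{e19}, which
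contradicts Lemma~\ref{L:4}.
\end{proof}

For a mildly ill-posed problem, Theorem~\ref{T:2} can single out a critical
exponent. Let $1\le q\le p\le\infty$. Let $X$ and $Y$ consist of the
$2\pi$-periodic functions of mean zero in $L^p$ and $L^q$, with continuous
functions in $X$ if $p=\infty$. Let $A$ be $m$-fold integration, $m\ge1$, so
that $Ae^{ikx}=(ik)^{-m}e^{ikx}$ for $k\neq0$.

\begin{theorem}\label{T:5}
For this operator and $0<\gamma\le1$, the discrepancy principle holds at level
$c\delta^\gamma$ for some $c$ and some linear method if and only if
\[
 \gamma\le\frac{m}{m+\beta},\qquad\beta:=\frac1q-\frac1p .
\]
\end{theorem}

For example, to recover a continuous first derivative uniformly from data with
noise in $L^2$, one must take $\gamma\le2/3$. This is a counterpart of the
known loss of linear estimators in statistics, see \cite{DJ}.

\begin{proof}[Proof of Theorem~\ref{T:5}]
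Let $V_n$ be the de la Vall\'ee Poussin means of degree less than $2n$. They
are uniformly bounded in every $L^r$ and tend to $I$ strongly in $X$. Put
$R_\delta:=(d/dx)^mV_n$ with $n:=\lceil\delta^{-1/(m+\beta)}\rceil$. Then
$R_\delta A$ and $AR_\delta$ equal $V_n$. The inequalities of Bernstein and
Nikolskii give $\|R_\delta\|\le Cn^{m+\beta}$, and Jackson's inequality gives
$\|A-AV_n\|\le Cn^{-m}$. So Theorem~\ref{T:2}(b) holds for
$\gamma\le m/(m+\beta)$.

Conversely, assume \eqref{e6} with $\ell(\delta)=\delta^\gamma$, and
complexify the spaces. Put $w_k:=e^{ikx}$ and $\nu_k:=(R_\delta Aw_k,w_k)$,
using the normalized inner product of $L^2$. Then
\[
 |k|^{-m}|1-\nu_k|=\big|\big((A-AR_\delta A)w_k,w_k\big)\big|\le C\delta^\gamma .
\]
Hence $\operatorname{Re}\nu_k\ge1/2$ for $n\le k\le3n$, where
$n:=\lfloor c_0\delta^{-\gamma/m}\rfloor$ and $c_0>0$ is a small constant.

Let $g:=\sum_{|j|<n}(1-|j|/n)w_{2n+j}$, a modulated Fej\'er kernel. It
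satisfies $\|g\|_r\le n^{1-1/r}$. Since $V_{\lfloor n/2\rfloor}g=0$, Jackson's
inequality gives $\|Ag\|_q\le Cn^{-m}\|g\|_q$. Averaging over the translates
$g_s$ of $g$, we find
\[
 \frac n3\le\operatorname{Re}\sum_k|\hat g(k)|^2\nu_k
 =\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}(R_\delta Ag_s,g_s)\,ds
 \le\frac C\delta\,n^{-m}\,n^{1-1/q}\,n^{1/p}.
\]
Thus $n^{m+\beta}\le C/\delta$ for all small $\delta$, which means
$\gamma(m+\beta)\le m$.
\end{proof}

\begin{remark}\label{R:3}
The main rule of \cite{R} replaces the discrepancy by its time average
\[
 D_t(f_\delta):=\int_0^te^{s-t}\|AW(s)f_\delta-f_\delta\|\,ds .
\]
The necessity part of Theorem~\ref{T:1} and the proof of Lemma~\ref{L:1}(i)
use only that the functions $g\mapsto\|N(t)g\|$ are seminorms, are bounded
locally uniformly in $t$, and tend to zero on the range of $A$. For a linear
DSM the $D_t$ have these properties too. So if every root of
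$D_t(f_\delta)=\ell(\delta)$ gives convergence, then $D_t(g)\le C\|g\|$ and
$D_t(Ay)\le C\ell(1/G(t))\|y\|$ for large $t$.

If $I-AW(0)$ is invertible, as it is in \cite{R}, then
$\|N(t)g\|\le e^{-t}\|g\|+D_t(g)\le CD_t(g)$ for $t\ge1$, and \eqref{e6}
follows. For such DSM the negative parts of Theorems \ref{T:3}--\ref{T:5}
therefore apply to the averaged rule as well.
\end{remark}

\begin{remark}\label{R:4}
Let $\Omega=(0,\pi)$, $1<p,q<\infty$, and $A=e^{-L}:L^p\to L^q$. Put
$R_\delta:=e^LS_\delta$, where $S_\delta$ is the partial sum of the sine
series over $n^2\le\log(1/\delta)$. By the theorem of M.~Riesz, the $S_\delta$
are uniformly bounded in $L^p$ and $L^q$. Summing $e^{n^2}$ over the retained
indices and $e^{-n^2}$ over the others gives $\|R_\delta\|\le C/\delta$ and
$\|A-AR_\delta A\|\le C\delta$. By Theorem~\ref{T:2}, on an interval the
backward heat equation does have a linear DSM that converges at Morozov's
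level, for a sufficiently large $c$.
\end{remark}

\end{document}
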